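# THE SPREAD OF CANDIDATE DATA POINTS IN PRIVACY-AWARE GRAPH-BASED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks whether a data point is well hidden when many candidates are consistent with its revealed distances. We consider a point drawn uniformly from $\{0,\dots,q-1\}^F$, whose Euclidean distances to a fixed set of neighbors are disclosed. Let $\theta$ be the fraction of its entropy that remains. We prove that two random candidates differ, on average, in at least a fraction $(1-1/q)\theta$ of their features. The constant is optimal, and the inequality holds for every sum of per-feature terms in an abelian group. We also prove that, for fixed $q$ and large $F$, the root-mean-square reconstruction error per feature is at least of order $q\theta$, whereas rate-distortion theory gives at best order $q^{\theta}$. For fixed $q$, both bounds hold up to an arbitrarily small loss for all but an exponentially small fraction of the points. They give the exact asymptotic trade-off between the number of neighbors and the fraction of differing features. Finally, we show that the second bound fails for Manhattan distances when $q$ is large.

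***Index Terms*—** Privacy, similarity graphs, reconstruction attacks, linear source coding, logarithmic Sobolev inequality

## 1. INTRODUCTION

Graph-based learning across several data-owners requires distances between points held by different parties. Every disclosed distance constrains a private point, and enough of them identify it. A data-owner therefore needs to know how much of a point is exposed before identification occurs.

This paper considers the inference problem of the PSSL framework of Güler, Avestimehr and Ortega [1]. An adversary learns the distances from a private point, with $F$ features of $q$ levels each, to $\lambda$ neighbors that it owns. Privacy is measured in [1] by the number of candidate points consistent with these distances, and a lower bound on that number is given for $\lambda=1$. A large number of nearly identical candidates, however, hides very little. Our goal is to determine how far apart the candidates must be.

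One approach is *rate-distortion theory* [2], which compares the number of candidates with the volume of a ball. The approximate-recovery converse for pooled data in [3] is of this kind. If a fraction $\theta$ of the entropy remains, this approach gives a fraction of wrong features of order $\theta/\ln(1/\theta)$ for binary data and small $\theta$. For large $q$, it gives a per-feature error of order $q^\theta$. A second approach is *coin weighing* [4, 5], which determines how many integer measurements are needed for exact recovery, but not what the best design achieves with fewer. The closest work is on *linear source coding*. For binary sources and encoders that are linear over $\mathbb F_2$, the bit error rate is minimized by time-sharing, that is, by describing some bits exactly and ignoring the others. Ancheta [6] proved this for unbiased bits, and Wu [7] recently proved it for biased bits, answering a question of Massey [8]. Those proofs use the fact that each candidate set is an affine subspace. Distances are sums over the integers, where the bit-error statement is false (Remark 1).

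In this paper, we show that time-sharing is optimal over every abelian group when the loss is the disagreement between two random candidates (Theorem 1). This covers uniform features of any alphabet size and i.i.d. bits of any bias. For bits, the loss is twice the mean squared error. We then show that, for uniform data, Euclidean distances leave a per-feature error of order $q\theta$, up to a term that vanishes as $F$ grows (Theorem 2). Lastly, for fixed $q$ and $F\to\infty$, we construct neighbors that attain the first bound exactly. We attain the second within a constant factor unless $\lambda$ is close to the identification threshold (Theorem 3). To our knowledge, both inequalities are new.

The key intuition is that subtracting a known feature from a sum leaves a sum of the same type. A feature that is almost determined becomes much better determined when other features are subtracted, which limits the entropy it can carry. Euclidean distances have a further symmetry. Their differences are linear in the data, so they cannot favor the high-order bits of a feature over the low-order bits.

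Note that, apart from Theorem 1, our guarantees concern the uniform prior, under which all candidates are equally plausible. They do not certify a particular dataset, which may lie among the exceptional points.

**Notation.** Entropies are in nats, $h$ is the binary entropy function, $d_H$ is the Hamming distance, and $[F]=\{1,\dots,F\}$. The vector $\mathbf e_a$ is a standard unit vector and $\mathbf 1$ is the all-ones vector. For $G\ge0$, we write $\mathrm{Ent}(G)=\mathbb E[G\ln G]-\mathbb E G\ln \mathbb E G$. The operator $\mathbb E_j$ averages over the $j^{th}$ feature only.

## 2. THE INFERENCE PROBLEM AND ITS PRIVACY MEASURES

Let $\mathcal X=\{0,\dots,s\}$ and $q=s+1\ge2$. Fix neighbors $\mathbf a_1,\dots,\mathbf a_\lambda\in\mathcal X^F$. For a private point $\mathbf x\in\mathcal X^F$, the adversary's observation and the candidate set are
$$y(\mathbf x)=\big(\|\mathbf x-\mathbf a_k\|^2\big)_{k\in[\lambda]},\qquad \mathcal C(\mathbf x)=\{\mathbf x'\in\mathcal X^F: y(\mathbf x')=y(\mathbf x)\}.$$
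Unless stated otherwise, $X$ is uniform on $\mathcal X^F$ and $Y=y(X)$.

**Number of Candidates.** We normalize the measure of [1] as
$$\theta=\frac1F\,\mathbb E\log_q|\mathcal C(X)|=\frac{H(X|Y)}{F\ln q}.$$
A standard estimate relates $\theta$ to $\lambda$. For $a\in\mathcal X$,
$$\mathrm{Var}\big((X_i-a)^2\big)=(q^2-1)\Big(\frac{q^2-4}{180}+\frac{(2a-s)^2}{12}\Big)\le\frac4{45}q^2(q^2-1).$$
An integer variable of variance $v$ has entropy at most $\frac12\ln(2\pi e(v+\frac1{12}))$ [2]. Hence each distance has entropy at most $\kappa:=\ln(\frac54q^2\sqrt F)$, and
$$\theta\ge1-\lambda/\lambda^*,\qquad \lambda^*:=F\ln q/\kappa. \tag{1}$$

**Spread and Radius.** Let $X',X''$ be independent and uniform on $\mathcal C(\mathbf x)$. The *spread* and the *radius* of the candidate set are
$$\Delta(\mathbf x)=\frac1F\,\mathbb E\,d_H(X',X''),\qquad \sigma(\mathbf x)=\Big(\frac1F\,\mathbb E\|X'-\mathbb EX'\|^2\Big)^{1/2}.$$
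Set $\bar\Delta=\mathbb E\Delta(X)$ and $\bar\sigma=(\mathbb E\sigma(X)^2)^{1/2}$. Then $\bar\sigma$ is the smallest root-mean-square (RMS) error per feature that any adversary can achieve.

For any prior and any observation $V$, define
$$\delta_i(V)=\min_f\mathbb E\|\mathbf e_{X_i}-f(V)\|^2=1-\mathbb E\sum_{a}\Pr(X_i=a|V)^2. \tag{2}$$
The minimum is attained by the posterior distribution of $X_i$. The right side is the probability that two independent posterior samples differ in feature $i$, so $\bar\Delta=\frac1F\sum_i\delta_i(Y)$.

## 3. PRIVACY ANALYSIS

We first observe that an individual candidate set can be large and yet tightly clustered, even when the neighbors are distant.

**Proposition 1.** *Let $F$ be even and let $t$ be an integer with $1\le t\le s/2$. There are two neighbors and a point $\mathbf x$, at distance $\sqrt{F(t^2+1)}$ from each, such that $|\mathcal C(\mathbf x)|\ge\binom F{F/2}$ and $\sigma(\mathbf x)\le1$.*

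*Proof.* Let $m=\lfloor s/2\rfloor$. Take the neighbors $(m\pm t)\mathbf 1$ and $\mathbf x=m\mathbf 1+\mathbf w$, where $\mathbf w\in\{\pm1\}^F$ sums to zero. The candidates are the points $m\mathbf 1+\mathbf w'\in\mathcal X^F$ with $\sum_iw_i'=0$ and $\|\mathbf w'\|^2=F$. □

For $F=784$, this gives more than $10^{234}$ candidate images, all within an RMS distance of one gray level from the same image. The rest of this section shows that such sets are exceptional.

**The Spread of the Candidates.** We use a known inequality and a scalar lemma. Define
$$c(p)=\frac{\ln(1/p)}{1-p}=\int_0^\infty\!\frac{dt}{(t+p)(t+1)},\qquad \rho(p)=\frac{\ln\frac{1-p}p}{1-2p}=\int_0^\infty\!\frac{dt}{(t+p)(t+1-p)}, \tag{3}$$
with $\rho(1/2)=2$. The function $c$ decreases on $(0,1)$, and $\rho$ decreases on $(0,1/2]$.

**Lemma 1.** *(Logarithmic Sobolev Inequality [9]) Consider independent variables on $\mathcal X$, each taking every value with probability at least $p>0$. Every real function $u$ of these variables satisfies*
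$$\mathrm{Ent}(u^2)\le\rho(p)\sum_j\mathbb E(u-\mathbb E_ju)^2 .$$

*Proof.* For one variable this is [9, Theorem A.1]. The general case follows by tensorization of entropy. □

**Lemma 2.** *Let $\mu\in(0,1)$, and let $P$ take finitely many values in $(0,1]$, with $\mathbb E[\mu/P]\le1$. Then*
$$\mathbb E\ln(1/P)\le c(\mu)\,\mathbb E[1-P]+\mathrm{Ent}\big((1-P)^2\big).$$

*Proof.* Write $c=c(\mu)$ and note that $1<c<1/\mu$. For $t\in(0,1)$, define
$$\psi(t)=\frac{\ln(1/t)-c(1-t)}{(1-t)^2},\qquad f(t)=te^{\psi(t)},$$
with the limiting values $\psi(1)=-\infty$ and $f(1)=0$. Let $G=(1-P)^2$. The claim is that $\mathbb E[G\psi(P)]\le\mathrm{Ent}(G)$, where $G\psi(P)=0$ if $P=1$. By the variational formula for entropy, it suffices to prove $\mathbb Ee^{\psi(P)}\le1$.

We have $f(\mu)=\mu$ and $\tau:=f'(\mu)=1-(1-c\mu)/(1-\mu)^2<1$. The tangent $L(t)=\mu+\tau(t-\mu)$ satisfies $L(1)=(c-1)\mu/(1-\mu)>0$. If $f\le L$, then
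$$\mathbb Ee^{\psi(P)}\le\tau+(1-\tau)\,\mathbb E[\mu/P]\le1 .$$

It remains to show that $f\le L$. Put $z=1-t$ and $\beta=c-1$. Expanding the logarithm gives
$$\ln f=-\frac\beta z+\frac12-\sum_{k\ge1}\frac{2z^k}{k(k+2)} .$$
Thus $\frac{d}{dt}\ln f=B(z)-\beta/z^2$, where $B(z)=\int_0^1\frac{2r^2}{1-rz}\,dr$. Differentiating again,
$$z^4f''(t)/f(t)=\big(\beta-z^2B(z)\big)^2-z^4B'(z)-2\beta z. \tag{4}$$
By the Cauchy–Schwarz inequality,
$$B(z)^2\le\int_0^12r\,dr\int_0^1\frac{2r^3}{(1-rz)^2}\,dr=B'(z).$$
Hence (4) is negative wherever $z^2B(z)\ge\beta$. The function $z^2B(z)$ increases from $0$ to $\infty$. On the initial interval where it is below $\beta$, the right side of (4) strictly decreases from $\beta^2$. Therefore, for some $t_0\in(0,1)$, the function $f$ is concave on $(0,t_0]$ and convex on $[t_0,1]$.

If $\mu\ge t_0$, convexity would give $L(1)\le f(1)=0$, which is false. So $\mu<t_0$, and concavity gives $f\le L$ on $(0,t_0]$. On $[t_0,1]$, the function $f$ is convex and is at most $L$ at both endpoints, so $f\le L$ there too. □

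Call an observation *additive* if it has the form $\sum_i\phi_i(X_i)$, for arbitrary fixed maps $\phi_i$ from $\mathcal X$ to an abelian group. The observation $y(X)$ is additive, and so is any list of Manhattan or Hamming distances. We can now state our main theorem.

**Theorem 1.** *Let $X_1,\dots,X_F$ be independent, with $\Pr(X_i=a)\ge p>0$ for all $i\in[F]$ and $a\in\mathcal X$. Every additive observation $Y$ satisfies*
$$H(X|Y)\le C\sum_{i\in[F]}\delta_i(Y) \tag{5}$$
*with $C=c(p)$. If the features are i.i.d. Bernoulli$(p)$, then (5) holds with $C=h(p)/(2p(1-p))$. In particular, for uniform data and any fixed neighbors,*
$$\bar\Delta\ge(1-1/q)\,\theta. \tag{6}$$

**Remark 1.** In the uniform and Bernoulli cases, equality holds when $Y$ reveals a subset of the features and nothing else. For bits, (5) reads
$$\frac{\mathbb E\|X-\mathbb E[X|Y]\|^2}{p(1-p)}\ge\frac{H(X|Y)}{h(p)}.$$
The inequality of [7] over $\mathbb F_2$ concerns bit errors, and it holds on each candidate set separately. Neither property survives over the integers. To see this, take $s=1$ and the single neighbor $\mathbf 0$, so that $Y$ is the Hamming weight. Guessing the majority value everywhere makes $F/2-\Theta(\sqrt F)$ errors, whereas the time-sharing bound would require $F/2-O(\ln F)$. Also, the $F$ points of weight one form a candidate set whose mean pairwise distance is below $2$.

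*Proof.* Let $Y^{(j)}=Y-\phi_j(X_j)$, $\delta_i=\delta_i(Y)$, and $D_i=\sum_{j\ne i}\big(\delta_i-\delta_i(Y^{(j)})\big)$. We first prove that
$$H(X_i|Y)\le C(\delta_i+D_i). \tag{7}$$

Fix $i$. Let $\nu(Y)=(\nu_a(Y))_{a\in\mathcal X}$ be the posterior of $X_i$. Put $\mathbf w=\mathbf e_{X_i}-\nu(Y)$ and $u=1-\nu_{X_i}(Y)$, so that $\mathbb E\|\mathbf w\|^2=\mathbb Eu=\delta_i$. For $j\ne i$, additivity makes $\mathbb E_j\nu(Y)$ a function of $Y^{(j)}$. This projection step follows the idea of the variance-drop argument in [10]. Using $\mathbb E_j\nu(Y)$ as an estimator in (2), we obtain
$$\delta_i(Y^{(j)})\le\mathbb E\|\mathbb E_j\mathbf w\|^2=\delta_i-\mathbb E\|\mathbf w-\mathbb E_j\mathbf w\|^2 .$$
The $q$ entries of $\mathbf w-\mathbb E_j\mathbf w$ sum to zero, and the entry indexed by $X_i$ is $u-\mathbb E_ju$. Applying the Cauchy–Schwarz inequality to the other $q-1$ entries gives
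$$D_i\ge\frac q{q-1}\sum_{j\ne i}\mathbb E(u-\mathbb E_ju)^2. \tag{8}$$

Let $\mu_a=\Pr(X_i=a)$. By Bayes' rule,
$$\mathbb E[\mu_a/\nu_a(Y)\mid X_i=a]=\Pr(\nu_a(Y)>0)\le1 .$$
Conditionally on $X_i=a$, apply Lemma 2 to $P=\nu_a(Y)$, and then apply Lemma 1 to $u$ as a function of the other features. Averaging over $a$ and using (8),
$$H(X_i|Y)\le\sum_a\mu_a\,c(\mu_a)\,\mathbb E[u|X_i=a]+\frac{q-1}q\,\rho(p)D_i. \tag{9}$$

*Case 1: General marginals.* The sum in (9) is at most $c(p)\delta_i$. Since $p\le1/q$, we have $(q-1)/q\le1-p$. Moreover, $\frac{1-p}{t+1-p}\le\frac1{t+1}$ for $t\ge0$, so (3) gives $(1-p)\rho(p)\le c(p)$. This proves (7).

*Case 2: Bernoulli marginals.* Here $2C=c(p)+c(1-p)$. For both values of $a$, we have $\mu_a\mathbb E[u|X_i=a]=\mathbb E[\nu_0\nu_1]=\delta_i/2$. The sum in (9) therefore equals $C\delta_i$. By (3),
$$2C=\int_0^\infty\frac{2t+1}{t+1}\cdot\frac{dt}{(t+p)(t+1-p)}\ge\rho(p),$$
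which proves (7).

We finish by induction on $F$, in the spirit of the area-theorem arguments for erasure channels [11]. For $F=1$, (5) is (7). In general, let $X_{-j}$ denote $X$ without feature $j$. By independence and additivity,
$$H(X|Y)=H(X_j|Y)+H(X_{-j}|Y^{(j)}).$$
Sum over $j$, and apply (7) and the induction hypothesis:
$$F\,H(X|Y)\le C\sum_i(\delta_i+D_i)+C\sum_j\sum_{i\ne j}\delta_i(Y^{(j)})=CF\sum_i\delta_i .$$
This is (5). Taking $p=1/q$ gives (6). □

**The Radius of the Candidates.** For large $q$, Theorem 1 still allows the candidates to differ only in their low-order bits. We exclude this by comparing boxes of different sizes. Fix a real matrix $\mathbf A$ with $F$ columns. Let $g(k_1,\dots,k_F)=H(U|\mathbf AU)$, where $U$ is uniform on an integer box with $k_i$ values in coordinate $i$. This does not depend on the position of the box. Write $g(k)=g(k,\dots,k)$, and set
$$b=\lfloor\log_2q\rfloor,\qquad \ell=2^{b-1}>q/4 .$$

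**Lemma 3.** *The function $g$ is nondecreasing in each argument, and $g(q)-g(\ell)\ge g(q)/b$.*

*Proof.* Vary $k_i=k$ and fix the other arguments. Write $\mathbf AU=Z+U_i\mathbf v$, where $\mathbf v$ is column $i$ of $\mathbf A$. Let $f_t$ be the probability mass function of $Z+t\mathbf v$. With $\varphi(x)=x\ln x$, define
$$S(k)=\sum_y\varphi\big(f_0(y)+\dots+f_{k-1}(y)\big).$$
Then $\ln k-H(\mathbf AU)=S(k)/k$, so $g$ equals $S(k)/k$ plus a term independent of $k$. For $k\ge1$ and $x=f_1+\dots+f_{k-1}$, convexity of $\varphi$ gives
$$\varphi(x+f_0+f_k)+\varphi(x)\ge\varphi(x+f_0)+\varphi(x+f_k).$$
Summing over $y$ and using translation invariance, we obtain $S(k+1)+S(k-1)\ge2S(k)$. Since $S(0)=0$, the ratio $S(k)/k$ is nondecreasing.

Next, let $B_0,B_1,\dots$ be independent and uniform on $\{0,1\}^F$, and put $H_j=H(\mathbf A\sum_{t<j}2^tB_t)$. The Kaimanovich–Vershik inequality [12] states that independent $R,T,V$ satisfy
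$$H(R+T+V)+H(T)\le H(R+T)+H(T+V).$$
For $j\ge1$, take $R=\mathbf AB_0$, $T=\mathbf A\sum_{0<t<j}2^tB_t$ and $V=2^j\mathbf AB_j$. Doubling a real vector preserves its entropy, so $H_{j+1}+H_{j-1}\le2H_j$. Thus $g(2^j)=jF\ln2-H_j$ is convex in $j$ and vanishes at $j=0$. It follows that $g(2^b)\le b\,(g(2^b)-g(\ell))$. By monotonicity, also $g(q)-g(2^b)\le b\,(g(q)-g(2^b))$. Adding the two inequalities proves the lemma. □

The next lemma is known [13], and we include its short proof.

**Lemma 4.** *Every random variable $V$ on $\mathcal X$ satisfies $\sum_{t=1}^sh(\Pr(V<t))\le\frac\pi{\sqrt3}\sqrt{\mathrm{Var}V}$.*

*Proof.* For $r$ uniform on $(0,1)$, the variable $V(r)=\sum_{t=1}^s\mathbb 1\{r>\Pr(V<t)\}$ has the law of $V$. Since $h(v)=\int_v^1\ln\frac r{1-r}\,dr$, the sum equals $\int_0^1V(r)\ln\frac r{1-r}\,dr$. The logarithm has mean $0$ and variance $\pi^2/3$, so the Cauchy–Schwarz inequality gives the claim. □

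**Theorem 2.** *For uniform data and Euclidean distances to any fixed neighbors in $\mathcal X^F$,*
$$\bar\sigma\ge\sigma_0:=\frac{\sqrt3}\pi\,\ell\,\Big(\theta\ln2-\frac\kappa F\Big). \tag{10}$$
*If the adversary also observes a finitely valued variable $W$, which may depend on $X$, its RMS error per feature is at least $\sigma_0-\ell H(W)/F$.*

*Proof.* Let $\mathbf A$ have rows $\mathbf a_k-\mathbf a_1$ for $k\in[\lambda]$. Then $Y$ and $(\mathbf AX,\|X-\mathbf a_1\|^2)$ determine each other. In particular, $g(q)\ge H(X|Y)\ge\theta Fb\ln2$.

For $r\in\{0,\dots,\ell-1\}$, let $Q_r$ be the vector with entries $\lfloor(X_i-r)/\ell\rfloor$. Given $Q_r$, the point $X$ is uniform on a box with at most $\ell$ values per coordinate. By Lemma 3,
$$H(Q_r|\mathbf AX)=g(q)-H(X|\mathbf AX,Q_r)\ge g(q)-g(\ell)\ge\theta F\ln2 .$$
Consequently, $H(Q_r|Y,W)\ge\theta F\ln2-\kappa-H(W)$.

The vector $Q_r$ is determined by the indicators $\mathbb 1\{X_i<t\}$ with $i\in[F]$, $t\in[s]$ and $t\equiv r\pmod\ell$. Summing over $r$, and applying Lemma 4 to the posteriors, gives
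$$\ell\big(\theta F\ln2-\kappa-H(W)\big)\le\sum_i\sum_{t=1}^sH(\mathbb 1\{X_i<t\}|Y,W)\le\frac\pi{\sqrt3}\sum_i\mathbb E\sqrt{\mathrm{Var}(X_i|Y,W)} .$$
By the Cauchy–Schwarz inequality, the last sum is at most $F$ times the RMS error per feature. Both claims follow, since $\sqrt3/\pi<1$. □

**From Averages to Almost All Points.** We now use the blowing-up method to show that the exceptions are exponentially rare.

**Corollary 1.** *For every $s\ge1$ and $\epsilon>0$, there is $\gamma>0$ with the following property. For every $F$ and all fixed neighbors in $\mathcal X^F$, all but a fraction $2e^{-\gamma F}$ of the points $\mathbf x\in\mathcal X^F$ satisfy*
$$\Delta(\mathbf x)\ge(1-1/q)\theta-\epsilon\qquad\text{and}\qquad\sigma(\mathbf x)\ge\sigma_0-\epsilon .$$

*Proof.* Fix one of the two inequalities and let $\mathcal E$ be the set of points violating it. This set is a union of candidate sets. Suppose that $\Pr(X\in\mathcal E)\ge e^{-2\eta^2F}$, where $\eta\in(0,1/2)$ is small.

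Marton's inequality [14] couples a product law with any law at relative entropy $D$ from it, so that the mean Hamming distance is at most $\sqrt{FD/2}$. Hence there is $\tilde X$, uniform on $\mathcal E$, with $\mathbb Ed_H(X,\tilde X)\le\eta F$. Let $W$ list the positions at which $X$ and $\tilde X$ differ, together with both values. By subadditivity and concavity, $H(W)\le\omega F$, where $\omega=h(\eta)+2\eta\ln q$. We take $\eta$ small enough that $\omega\le1$. By additivity, $(Y,W)$ determines $y(\tilde X)$, and hence $\mathcal C(\tilde X)$. Given this set, $\tilde X$ is uniform on it.

*Case 1: The radius.* The centroid of $\mathcal C(\tilde X)$ estimates $X$ with RMS error at most $\sigma_0-\epsilon+s\sqrt\eta$. Theorem 2 then gives $\epsilon\le s\sqrt\eta+\ell\omega$.

*Case 2: The spread.* Use the marginals of $\mathcal C(\tilde X)$ as estimators in (2). Each loss lies in $[0,2]$, so
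$$\frac1F\sum_i\delta_i(Y,W)\le(1-1/q)\theta-\epsilon+2\eta. \tag{11}$$
For a lower bound we use pinning, as in [15]. Reveal $m=\lceil\sqrt\omega F\rceil$ features in a uniformly random order. By the chain rule, their successive mutual informations with $W$, given $Y$, sum to at most $\omega F$. Hence some fixed set $\mathcal S$ with $|\mathcal S|<m$ satisfies
$$\sum_iI(X_i;W|Y,X_{\mathcal S})\le \omega F^2/m\le\sqrt\omega F .$$
For probability vectors, $\|\nu'-\nu\|^2\le\frac12\|\nu'-\nu\|_1^2\le D(\nu'\|\nu)$ by Pinsker's inequality. Therefore
$$\delta_i(Y,W)\ge\delta_i(Y,X_{\mathcal S},W)\ge\delta_i(Y,X_{\mathcal S})-I(X_i;W|Y,X_{\mathcal S}).$$
The observation $(Y,X_{\mathcal S})$ is additive and leaves entropy at least $(\theta-\sqrt\omega)F\ln q$. By Theorem 1, the left side of (11) is at least $(1-1/q)\theta-2\sqrt\omega$. Thus $\epsilon\le2\eta+2\sqrt\omega$.

Both cases are impossible for a sufficiently small $\eta=\eta(s,\epsilon)$. Take $\gamma=2\eta^2$. □

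**The Trade-off with the Number of Neighbors.** We finally consider the neighbors that are worst for privacy.

**Theorem 3.** *Fix $s\ge1$ and $\alpha\in(0,1)$. Let the data be uniform, $\lambda=\lfloor\alpha\lambda^*\rfloor$, and $F\to\infty$. With minima taken over all choices of $\lambda$ neighbors in $\mathcal X^F$:*

*i) $\min\bar\Delta\to(1-1/q)(1-\alpha)$. For $s=1$, equivalently, $\min\bar\sigma^2\to(1-\alpha)/4$.*

*ii) $\min\bar\sigma\ge q(1-\alpha)/11-o(1)$. If $1-\alpha\ge q^{-1/2}$, then also $\min\bar\sigma\le3q(1-\alpha)+o(1)$.*

*iii) If Manhattan distances are revealed instead, then $\min\bar\sigma\le q^{1-\alpha/2}+o(1)$.*

**Remark 2.** Time-sharing gives an RMS error of order $q\sqrt{1-\alpha}$. By (ii), it is not optimal for this loss when $q$ is large and $q^{-1/2}\le1-\alpha\ll1$. Note also that (1) and (6) hold for Manhattan distances, because $\mathrm{Var}|X_i-a|\le(q^2-1)/12$. The two metrics thus have the same guarantee on the number of candidates, but by (ii) and (iii) the ratio of their worst-case errors is unbounded as $q$ grows.

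*Proof.* The lower bounds follow from (1), (6) and (10), since $\ell>q/4$ and $\sqrt3\ln2/(4\pi)>1/11$. For $s=1$ we have $\bar\Delta=2\bar\sigma^2$.

The upper bounds adapt the random weighing argument of [4]. Below, $\mathbf r$ is a uniform $0/1$ vector. By Erdős's bound [16], a vector $\mathbf v$ with $J$ nonzero entries satisfies
$$\Pr(\mathbf r\cdot\mathbf v=0)\le\binom J{\lfloor J/2\rfloor}2^{-J}\le(J+1)^{-1/2}. \tag{12}$$

Suppose that a vector statistic $z(\mathbf x)$ takes at most $q^{\alpha'F}$ values. Suppose also that a random test $T$ satisfies
$$\Pr(T(z)=T(z'))\le\sqrt{K/d_H(z,z')}\quad\text{for } z\ne z',$$
where $K$ is constant. Assume that each test can be computed from $k$ distances and one further distance shared by all tests, and that $\alpha'<\alpha/k$. Draw $n=\lfloor(\lambda-1)/k\rfloor$ independent tests. The probability that some value at Hamming distance at least $F/\ln F$ from $z(X)$ matches it on all tests is at most
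$$q^{\alpha'F}\Big(\frac{K\ln F}F\Big)^{n/2}=q^{(\alpha'-\alpha/k+o(1))F}\to0 .$$
Hence there are fixed neighbors for which, with probability $1-o(1)$,
$$d_H\big(z(\mathbf x'),z(X)\big)<F/\ln F\quad\text{for all }\mathbf x'\in\mathcal C(X). \tag{13}$$

*Case i.* Let $z$ consist of the first $\lfloor\alpha'F\rfloor$ features, where $\alpha'<\alpha$. The test $\mathbf r\cdot z$ is computed from the distances to $\mathbf 0$ and to $\mathbf r$ padded with zeros, so we may take $k=K=1$. By (13), these features contribute $o(1)$ to $\bar\Delta$. Every other feature has $\delta_i\le1-1/q$. Now let $\alpha'$ increase to $\alpha$.

*Case ii.* The upper bound is trivial if $1-\alpha>1/4$. Otherwise $q\ge16$, and $m=\lfloor1/(2(1-\alpha))\rfloor$ lies in $[2,\sqrt q/2]$. Split the features into blocks of size $m$, ignoring fewer than $m$ leftover features. Let $z$ list the consecutive differences within each block.

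Each difference pattern corresponds to exactly one block with minimum $0$, so there are at most $mq^{m-1}$ patterns per block. We may therefore take
$$\alpha'=1-\frac{1-\log_qm}m<1-\frac1{2m}\le\alpha .$$
The test $\mathbf r\cdot z$ equals $\mathbf v\cdot\mathbf x$ for some $\mathbf v\in\{-1,0,1\}^F$. It is computed from the distances to $\mathbf 1$ and $\mathbf 1+\mathbf v$, so again $k=K=1$.

The adversary picks any candidate and subtracts from each block its minimum. On the event (13), in all but $o(F)$ blocks, the error in each feature equals the minimum of the true block. That minimum is stochastically at most $q$ times the minimum of $m$ independent uniform variables on $[0,1]$. Its second moment is therefore at most $2q^2/((m+1)(m+2))$. Hence
$$\bar\sigma\le\frac{\sqrt2\,q}{m+1}+o(1)\le3q(1-\alpha)+o(1).$$

*Case iii.* Let $K=\lceil q^{\alpha/2}\rceil-1$, so that $K<q^{\alpha/2}\le2K$. The claim is trivial if $K=1$. Otherwise, put $m=\lceil q/K\rceil$ and $z_i=\lfloor x_i/m\rfloor$. We may take $\alpha'=\log_qK<\alpha/2$.

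Choose each $t_i$ independently and uniformly among the positive multiples of $m$ in $\mathcal X$. The test $T=\sum_ir_i\mathbb 1\{x_i\ge t_i\}$ is a function of $z$, and
$$\|\mathbf x-(\mathbf t-\mathbf r)\|_1-\|\mathbf x-\mathbf t\|_1=2T-\textstyle\sum_ir_i .$$
Thus $k=2$. If $d_H(z,z')=d$, the number $J$ of coordinates in which $t_i$ separates $z_i$ from $z_i'$ stochastically dominates a Binomial$(d,1/K)$ variable. By (12), the collision probability is at most $(\mathbb E\frac1{J+1})^{1/2}\le\sqrt{K/d}$.

By (13), with probability $1-o(1)$ the adversary finds the correct cell of all but $o(F)$ features. The midpoint of a correct cell has error at most $(m-1)/2<q/(2K)\le q^{1-\alpha/2}$. □

In PSSL, the neighbors are selected from the adversary's dataset by a rule that depends on the private point. The next corollary covers the candidate sets produced by any such rule.

**Corollary 2.** *Fix $s\ge1$, $\alpha\in(0,1)$ and $\epsilon>0$. Let the adversary own a fixed set of $M=O(F)$ points of $\mathcal X^F$. For all but a fraction $e^{-\Omega(F)}$ of the points $\mathbf x$, every choice of at most $\alpha\lambda^*$ neighbors from this set gives*
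$$\Delta(\mathbf x)\ge(1-1/q)(1-\alpha)-\epsilon\qquad\text{and}\qquad\sigma(\mathbf x)\ge q(1-\alpha)/11-\epsilon .$$

*Proof.* Since $\lambda^*=O(F/\ln F)$ and $M=O(F)$, there are $e^{o(F)}$ such choices. Apply (1) and Corollary 1 to each, and take a union bound. □

## 4. NUMERICAL EVALUATION

We evaluate the bounds for uniform data at the dimensions used in [1], namely $F=784$ and $s=255$. Here $\lambda^*\approx296.8$ and $\ell=128$, and an adversary with no information has an RMS error of $73.9$ gray levels.

Our baseline is the rate-distortion bound $\bar\sigma^2\ge q^{2\theta}/(2\pi e)-1/12$. It follows from the entropy estimate of Section 2 and Jensen's inequality. All entries of Table 1 are computed from the formulas using (1), and are rounded down.

**Table 1.** Lower bounds for uniform data and any $\lambda$ fixed neighbors.

| $\lambda$ | $\theta$ | $\bar\Delta$ (Theorem 1) | $\bar\sigma$ (baseline) | $\bar\sigma$ (Theorem 2) |
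|---|---|---|---|---|
| 1 | 0.996 | 0.992 | 60.7 | 47.4 |
| 50 | 0.831 | 0.828 | 24.3 | 39.3 |
| 100 | 0.663 | 0.660 | 9.5 | 31.1 |
| 150 | 0.494 | 0.492 | 3.7 | 22.8 |
| 200 | 0.326 | 0.324 | 1.4 | 14.6 |
| 250 | 0.157 | 0.157 | 0.5 | 6.4 |

The baseline is stronger for very few neighbors, but it decays exponentially in $\lambda$, whereas Theorem 2 decays linearly. At $\lambda=200$, the baseline leaves open a reconstruction accurate to two gray levels. Theorem 2 shows that the error exceeds fourteen.

## 5. CONCLUSION

We have studied how far apart the candidates left by revealed distances must be. For uniform data and fixed neighbors, they disagree on average in at least as many features as they would if the remaining entropy were concentrated in fully hidden features. For Euclidean distances, a fixed alphabet and large $F$, their radius is also at least of the order of the feature range times the remaining entropy fraction. The second property fails for Manhattan distances on large alphabets, so the metric of the similarity graph matters for privacy. The optimal constant in the radius bound for $s>1$, and guarantees for correlated features, remain open.
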